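\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\poly}{\mathrm{poly}}

\title{Stable Linear Independence of All Paths\\ in Wide Random ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a ReLU network is a linear combination of path features, with the path values as coefficients. Scale-invariant optimizers such as $\G$-SGD work with these values. However, a network of width $n$ and depth $L$ has about $n^L$ paths and only about $nL$ gates to tell them apart. \emph{Can a large change of the path coefficients cancel out in the function?} We prove that, with high probability, it cannot in the following bias-free networks.

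First, for centered Gaussian weights, polynomially related widths, depth up to a small multiple of $\log n$, and isotropic, nearly orthogonal inputs, the Gram matrix of \emph{all} path features has smallest eigenvalue at least $e^{-O(L^2)}$, independently of the width. Second, at fixed depth and for inputs uniform on the sphere or the cube, these features obey a Bonami-type moment inequality. A sample of size proportional to the number of weights then makes the empirical loss dominate the squared path distance, globally if the gates are frozen and locally for the ReLU loss. Finally, we treat Gaussian perturbations of arbitrary spectrally bounded weights, at fixed depth and proportional widths. Here an inverse-polynomial eigenvalue bound holds for any data that collapse in no layer and that span the input space near the activation boundaries of each path. If the perturbation is at least inverse-polynomial, $\G$-SGD converges linearly to such a teacher from an inverse-polynomial neighborhood.
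\end{abstract}

\section{Introduction}

Multiplying the incoming weights of a ReLU node by a positive number, and dividing its outgoing weights by the same number, does not change the network function. The value of a path, that is, the product of its weights, does not change either. This has led to optimizers that measure their steps in path values \citep{neyshabur,meng,lebeurrier}. In particular, \citet{meng} showed that a network with $m$ nonzero weights and $H$ hidden nodes is described, once certain signs are fixed, by the values of $m-H$ basis paths. Their algorithm $\G$-SGD runs stochastic gradient descent in these coordinates, which they call $\G$-space.

Invariance alone does not make a geometry suitable for optimization. The loss sees the path values only through the sum
\[
\sum_p(\text{value of }p)\times(\text{activation status of }p)\times(\text{input of }p).
\]
The last two factors form the \emph{feature} of $p$. These features are strongly dependent random variables. They share their gates, and every gate is a deterministic function of the input. If a combination of features nearly vanished, the loss would be nearly flat in a direction of path space that has nothing to do with rescaling.

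This leads to the question of this paper: \emph{is the function of a ReLU network sensitive to every direction of its path space?} We answer it in three steps. All the results hold with high probability, for networks without biases.

Firstly, we consider centered Gaussian weights, polynomially related widths of at least $n$, depth $L\le(\log n)/200$, and isotropic inputs whose independent copies are nearly orthogonal. We prove that every combination of path features with unit coefficient norm has $L^2$ norm at least $e^{-O(L^2)}$ (Theorem~\ref{thm:gap}). The bound does not depend on the width. It covers the whole path space, of dimension about $n^L$ for equal widths, in which the directions tangent to $\G$-space number only about $Ln^2$.

Secondly, for fixed depth and inputs uniform on the sphere or the cube, we prove that the higher moments of such a combination are controlled by its second moment (Theorem~\ref{thm:moment}). Every unit combination is therefore of constant size on a constant fraction of the inputs. This carries the first result over to samples of optimal size: the number of paths for the whole space, and $m-H$ for the path vectors of networks, up to constant factors (Theorem~\ref{thm:sample}).

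Thirdly, we leave random initialization and idealized data. We perturb arbitrary weights of bounded operator norm by Gaussian noise, at fixed depth and proportional widths. If the data do not collapse in any layer, the coefficients along a path are visible wherever the data come close to all of its activation boundaries (Theorem~\ref{thm:smooth}). When these inputs span the input space for every path, the features are independent with a polynomial condition number. For noise of at least inverse-polynomial size, this gives a local linear rate for $\G$-SGD (Theorem~\ref{thm:sgd}).

To sum up, under these assumptions the path values satisfy many multiplicative relations, but the path features satisfy no linear relation, even approximately.

\section{Backgrounds}

\subsection{Related Works}

\citet{choromanska} analyze the path expansion by assuming that activations are independent of the input. We use the true gates. \citet{lakshminarayanan} study the path features, their kernel, and networks whose gates and path values come from separate weights. \citet{gonon} bound the distance between the functions of two networks with equal signs from above by their $\ell^1$ path distance. Our inequalities go in the opposite direction. \citet{lebeurrier} factor the neural tangent kernel into a data-independent path kernel and the matrix of path features, and they precondition the former. We bound the latter from below.

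\citet{stock} relate identifiability to the span of the path activations, which they analyze fully for one hidden layer. \citet{bona} give rank conditions for local identifiability from a finite sample. The Jacobian of the path values has generic rank $m-H$ \citep{meng,verbockhaven}. For networks with biases and widths at least two, \citet{grillo} show that the functions also form a family of the expected dimension. These are statements about rank, and they do not bound singular values.

The closest quantitative result is the Hessian bound of \citet{zhong} for one hidden layer and Gaussian inputs, which corresponds to $L=2$. For deep random networks, \citet{amari} estimate the Fisher matrix entry by entry, and they point out that this does not control its quadratic form. We know of no published lower bound for the Gram matrix of all path features when $L\ge3$.

Several of our tools come from elsewhere. High-degree Hermite components are used to bound Gram matrices of shallow networks by \citet{oymak}. Studying a random projection through two independent inputs goes back at least to \citet{diaconis}. Moment matching with Legendre polynomials appears in \citet{diakonikolas}. The passage from small-ball estimates to samples follows \citet{koltchinskii}, and our perturbation model is in the spirit of \citet{bhaskara}. The new ingredients are a test function that removes a whole layer of gates, and an induction that extends the inequality of \citet{bonami} to dependent gates.

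\subsection{ReLU Neural Networks and Path Features}

We consider a fully connected network without biases, with widths $h_0=d,h_1,\dots,h_{L-1}$ and $h_L=1$. Put $o^0(x)=x$. A node $j$ of layer $l$ has incoming weights $w_j$ and pre-activation $y_j(x)=\langle w_j,o^{l-1}(x)\rangle$. A hidden node has output $\sigma(y_j)=\max(y_j,0)$ and \emph{gate} $a_j=\I(y_j>0)$. The outputs of layer $l$ form the vector $o^l(x)$, and its weights form the matrix $w^l$.

A path is a tuple $p=(i_0,\dots,i_{L-1})$, continued to the output node. There are $P=h_0\cdots h_{L-1}$ paths, and their values form the vector $v(w)\in\R^P$. We write $\theta(w)\in\R^{m-H}$ for the subvector of basis path values. Define
\begin{equation}
\phi_p(x)=x_{i_0}\,a_{i_1}(x)\cdots a_{i_{L-1}}(x),\qquad f_c=\sum_pc_p\phi_p\quad(c\in\R^P).
\end{equation}
The network function is $N_w=f_{v(w)}$. The features always use the gates of $w$. They do not depend on the last layer, so results about them apply to each output of a network with several outputs.

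The input has a fixed distribution $\mu$ on the sphere $\|x\|^2=d$, and $x'$ denotes an independent copy. Norms of functions are taken in $L^q(\mu)$, and norms of vectors are Euclidean. We study
\begin{equation}
\lambda(w)=\min_{\|c\|=1}\|f_c\|_2^2 ,
\end{equation}
the smallest eigenvalue of the $P\times P$ Gram matrix of the features. The minimizing $c$ may depend on $w$ in any way.

\section{Independence of the Path Features}

We first give bounds that do not depend on the width, for centered random networks. We then turn to perturbed networks and general data.

\subsection{Centered Random Networks}

\begin{definition}[centered network]
Let $A\ge1$, $d\le n^A$, and $n\le h_l\le n^A$ for $1\le l\le L-1$. The incoming weight vectors of the hidden nodes are independent. They have law $\mathcal N(0,I/d)$ in layer $1$ and $\mathcal N(0,\kappa\Pi/h_{l-1})$ in layer $l\ge2$. Here $\Pi$ is the orthogonal projection onto the vectors with zero sum, and $1/\kappa$ is the variance of $\sigma(g)$ for a standard normal $g$. The last layer is arbitrary.
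\end{definition}

This is Gaussian initialization followed by weight centering \citep{huang}. The constant $\kappa$ has no effect on the gates.

\begin{theorem}\label{thm:gap}
Consider a centered network with $n\ge n_0(A)$ and $2\le L\le(\log n)/200$. Suppose that
\[
\E\,xx^T\succeq\lambda_0I\ \text{ with }\lambda_0\ge n^{-A},\qquad
\Pr\big(|\langle x,x'\rangle|>dn^{-1/4}\big)\le n^{-25AL}.
\]
Then, with probability at least $1-1/n$,
\[
\|f_c\|_2^2\ \ge\ \lambda_0\,e^{-CAL^2}\,\|c\|^2\qquad\text{for all }c\in\R^P,
\]
where $C$ is an absolute constant.
\end{theorem}

For $d\ge n$, the uniform distributions on the sphere and on $\{\pm1\}^d$ satisfy the assumptions with $\lambda_0=1$. By homogeneity, standard Gaussian inputs give the same Gram matrix as the sphere. Exponential decay in $L$ cannot be avoided: each gate is open with conditional probability at most $1/2$, so $\E\lambda(w)\le2^{-(L-1)}$.

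The theorem says that the path values are the only coefficients that represent $N_w$ in its path features, and that they are stable. For example, any reweighting of a subset $\mathcal S$ of the paths has squared error at least $\lambda(w)\sum_{p\notin\mathcal S}v_p(w)^2$.

The proof removes one layer at a time. Write $f_c=\sum_ja_jF_j$, where $j$ runs over the last hidden layer. We construct a bounded function $\psi$ whose first Gaussian moments vanish, while those of $\psi(z)\I(z>0)$ equal those of the constant $1$. The first property makes $\psi(y_j)$ almost orthogonal to everything that does not involve node $j$. The second makes $\psi(y_j)a_j$ act like $1$. Testing $f_c$ against $\sum_j\psi(y_j)F_j$ therefore returns $\sum_j\|F_j\|_2^2$, and each $F_j$ is a combination of shorter paths.

A bound in $L^2$ could be due to rare inputs. The next theorem excludes this.

\begin{theorem}\label{thm:moment}
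Fix $L$, $A$ and an even $q\ge4$. Consider a centered network with $d\ge n$, and let $\mu$ be uniform on the sphere or on $\{\pm1\}^d$. There are $C,\alpha>0$, depending only on $L,A,q$, such that for $n\ge C$, with probability at least $1-2/n$, every $c\in\R^P$ satisfies
\[
\|f_c\|_q\le C\|f_c\|_2\qquad\text{and}\qquad
\mu\big\{x:|f_c(x)|\ge\alpha\|c\|\big\}\ge\alpha .
\]
\end{theorem}

\subsection{Smoothed Networks and General Data}

\begin{definition}[smoothed network]
Let $M\ge2$, $0<\varepsilon\le1$, and $n\le h_l\le Mn$ for $0\le l\le L-1$. The weights are
\[
w^l=\bar w^l+\varepsilon n^{-1/2}G^l\qquad(1\le l\le L).
\]
The $\bar w^l$ are arbitrary fixed matrices with $\|\bar w^l\|_{\rm op}\le M$, and all entries of the $G^l$ are independent standard normal variables.
\end{definition}

Independence can now fail for two evident reasons. A layer may map many inputs to nearly the same direction, or a gate may never switch on the data. The following notions measure these two effects.

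\begin{definition}
A pair $(x,x')$ is \emph{separated} in layer $l$ if the $2\times2$ Gram matrix of $o^l(x)$ and $o^l(x')$ is at least $(n/M)I$. The \emph{collapse probability} $\beta$ is the probability, over $w,x,x'$, that separation fails in one of the layers $0,\dots,L-2$.

A node $j$ is \emph{critical} at $x$ if $|y_j(x)|\le\varepsilon$ holds for the realized weights, or if it holds with probability at least $n^{-M}$ over the weights. For a hidden path $\pi=(i_1,\dots,i_{L-1})$, let $X_\pi$ be the set of inputs at which all nodes of $\pi$ are critical.
\end{definition}

We write $c_\pi\in\R^d$ for the coefficients of the $d$ paths whose hidden part is $\pi$.

\begin{theorem}\label{thm:smooth}
There is $C=C(L,M)$ with the following property. For a smoothed network with $n\ge C$ and $\beta\le n^{-C}$, with probability at least $1-1/n$,
\begin{equation}\label{eq:smooth}
\sum_\pi\int_{X_\pi}\langle c_\pi,x\rangle^2\,d\mu\ \le\ n^C\|f_c\|_2^2+n^{-2M}\|c\|^2
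\qquad\text{for all }c\in\R^P.
\end{equation}
On this event, if $\int_{X_\pi}xx^Td\mu\succeq n^{-M}I$ for every $\pi$, then $\lambda(w)\ge\frac12n^{-C-M}$.
\end{theorem}

The constant does not depend on $\varepsilon$, and $\mu$ needs no density or symmetry. We verify the hypotheses at the two extremes of the noise level.

\begin{corollary}\label{cor:examples}
There are $C=C(L,M)$ and $\varepsilon_0=\varepsilon_0(L)>0$ such that, for $n\ge C$, a smoothed network has $\lambda(w)\ge n^{-C}$ with probability at least $1-1/n$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\bar w=0$, $\E\,xx^T\succeq n^{-M}I$, and $\Pr\big(|\langle x,x'\rangle|>(1-1/M)d\big)\le n^{-C}$.
\item[(b)] $h_0=\dots=h_{L-1}=n$, $\bar w^l=I$ for $l\le L-1$, $n^{-M}\le\varepsilon\le\varepsilon_0$, and $\mu$ is uniform on the sphere.
\end{enumerate}
\end{corollary}

Case (a) is ordinary Gaussian initialization. It includes every data set of at least $n^C$ points that satisfies the covariance bound and has pairwise cosines at most $1-1/M$ in absolute value. Case (b) perturbs the identity skeleton used to initialize $\G$-SGD. For $L\ge3$ the unperturbed skeleton has repeated features, so inverse-polynomial noise suffices to remove exact relations.

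\section{Optimization in $\G$-Space}

\subsection{The Empirical Loss}

\begin{theorem}\label{thm:sample}
Assume the hypotheses and the event of Theorem~\ref{thm:moment} with $q=4$. Let $(\mathcal K,V)$ be one of the following:
\begin{enumerate}
\item[(a)] $\mathcal K=\R^P$ and $V=P$;
\item[(b)] $\mathcal K=\{v(w')-v(w''):w',w''\in\R^m\}$ and $V=m-H$;
\item[(c)] $\mathcal K$ is the set of vectors with at most $k$ nonzero entries, and $V=k\log P$.
\end{enumerate}
Draw $B\ge CV$ independent inputs $x_b$. With probability at least $1-e^{-\alpha B}$, every $c\in\mathcal K$ satisfies $|f_c(x_b)|\ge\alpha\|c\|$ for at least $\alpha B$ indices $b$. Here $C,\alpha>0$ depend only on $L$ and $A$.
\end{theorem}

The function $f_{v(w')}$ is the network with weights $w'$ whose gates are frozen at those of $w$. Part (b) gives, for all $w'$ and $w''$ and for every choice of basis paths,
\begin{equation}\label{eq:growth}
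\frac1B\sum_{b=1}^B\big(f_{v(w')}(x_b)-f_{v(w'')}(x_b)\big)^2
\ \ge\ \alpha^3\|v(w')-v(w'')\|^2\ \ge\ \alpha^3\|\theta(w')-\theta(w'')\|^2 .
\end{equation}
Almost surely, the gates at the sample points do not change in a neighborhood of $w$ (Section~\ref{sec:sgdproof}). In that neighborhood, and with $w''=w$, the left side is the squared loss of the ReLU network $N_{w'}$ on labels from $N_w$. This loss therefore grows quadratically in $\G$-space, with a constant independent of the width. By counting dimensions, the sample sizes in (a) and (b) are optimal up to constant factors.

\subsection{Convergence of $\G$-SGD}

We take equal hidden widths and the basis paths given by the skeleton method of \citet{meng}. The algorithm keeps $H$ free skeleton weights fixed and performs SGD on $\theta$. We run it on the loss $\frac12(N_\theta(x)-N_w(x))^2$, with one fresh input from $\mu$ per step.

\begin{theorem}\label{thm:sgd}
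Let $w$ be a smoothed network with equal hidden widths and $\varepsilon\ge n^{-M}$, and let $\theta^*=\theta(w)$. There is $C=C(L,M)$ such that for $n\ge C$, outside an event of probability $1/n$, the following holds whenever $\lambda(w)\ge n^{-M}$.

Start $\G$-SGD with step size $\eta=n^{-C}$, with the same signs of the free skeleton weights as in $w$, and with $\|\theta_0-\theta^*\|\le n^{-C}$. Then, with probability at least $1-1/n$ over the inputs,
\[
\|\theta_t-\theta^*\|^2\le n\,\big(1-\eta\lambda(w)/2\big)^t\,\|\theta_0-\theta^*\|^2\qquad\text{for all }t\ge0 .
\]
\end{theorem}

After enlarging $M$, Theorem~\ref{thm:smooth} and Corollary~\ref{cor:examples} supply the hypothesis on $\lambda(w)$. Accuracy $\delta$ is then reached in $\poly(n)\log(1/\delta)$ steps.

\section{Conclusion}

We have shown that the whole path space of a wide centered Gaussian network embeds stably in function space, with a constant independent of the width, when the inputs are isotropic and nearly orthogonal. For smoothed networks of fixed depth, the same holds with a polynomial constant under explicit conditions on the data.

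The results have three limits. The features use the gates of one network, so our statements about the ReLU loss are local and give no convergence from a random start. There is a gap between $e^{-O(L^2)}$ and the upper bound $2^{-(L-1)}$. Finally, the constants and exponents are too large to be informative at practical sizes.

\newpage
\section*{Appendix}

\section{Notations and Standard Facts}

Below, averages over inputs are written as integrals. The symbol $\E$ averages over the weights, and $\E_j$ averages over $w_j$ alone. We write $\gamma$ for the standard normal density and $\psi_+(z)=\psi(z)\I(z>0)$. A function has \emph{order $r$} if it is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $r$. The constants $C$ and $\alpha>0$ may change from line to line. Besides Bernstein's inequality, we use the following facts.

\begin{enumerate}
\item[(F1)] If $g,g'$ are standard normal with correlation $\rho$ and $\xi$ has order $r$, then $|\E\xi(g)\xi(g')|\le|\rho|^{r+1}\E\xi(g)^2$. This follows from the Hermite expansion \citep[Ch.~11]{odonnell}.

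\item[(F2)] Polynomials of degree at most $k$ satisfy $\|F\|_q\le C\|F\|_2$, with $C$ independent of the dimension. This holds on the sphere \citep{mueller} and under products of a fixed two-point distribution \citep[Ch.~9--10]{odonnell}.

\item[(F3)] For a standard Gaussian vector $G$ and a Borel set $E$,
\[
\Pr(G\in E)\,\Pr(\mathrm{dist}(G,E)>t)\le e^{-t^2/4}.
\]
A standard Gaussian matrix with both sides at most $Mn$ has operator norm at most $3\sqrt{Mn}$, except with probability $e^{-n/2}$ \citep{ledoux,vershynin}.

\item[(F4)] For a class of sets of VC dimension $V$ and $B$ samples, all empirical frequencies are within $C\sqrt{V/B}+t$ of the probabilities, except with probability $e^{-2Bt^2}$ \citep{vershynin}. If membership of each point is decided by two polynomial inequalities of degree at most $L$ in $k$ parameters, then $V=O(k\log(2L))$ \citep{goldberg}.
\end{enumerate}

\section{Proofs of Theoretical Results}

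\subsection{Test Functions and the Peeling Lemma}

\begin{lemma}\label{lem:test}
Let $r\ge1$ be an integer and $K=e^{5r}$.
\begin{enumerate}
\item[(a)] There is $\psi$ with $|\psi|\le K$ such that $\psi$ and $\psi_+-1$ have order $r$.
\item[(b)] Let $T>0$ and let $\chi$ be the indicator of $[-T,T]$. There is $\psi$, supported in $[-T,T]$ and with $|\psi|\le K$, such that the Lebesgue moments of $\psi$ and of $\psi_+-\chi$ vanish up to degree $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_k$ be the Legendre polynomials shifted to $[0,T]$. They satisfy $|\ell_k|\le1$ on $[0,T]$ and $|\ell_k(z)|\le(2+4|z|/T)^k$ on $\R$. For a function $\omega$ with finite moments, put
\begin{equation}\label{eq:legendre}
\zeta(z)=\I(0<z\le T)\sum_{k=0}^r\frac{2k+1}T\Big(\int_\R\ell_k\,\omega\Big)\ell_k(z).
\end{equation}
By orthogonality, $\zeta$ and $\omega$ have the same Lebesgue moments up to degree $r$. If $\omega$ is even, these moments vanish for $\zeta(z)-\zeta(-z)$.

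For (b), take $\omega=\chi$ and $\psi(z)=\zeta(z)-\zeta(-z)$. Then $|\psi|\le2(r+1)^26^r\le K$.

For (a), take $\omega=\gamma$, $T=\sqrt r$ and $\psi(z)=(\zeta(z)-\zeta(-z))/\gamma(z)$. Since $(\E|g|^r)^{1/r}\le\sqrt r$, we have $|\int\ell_k\gamma|\le6^r$. Hence $|\psi|\le\sqrt{2\pi}\,e^{r/2}(r+1)^26^r\le K$.
\end{proof}

Fix a hidden layer $l$. A combination of partial path features can be written as
\[
f=\sum_{p=(i_0,\dots,i_l)}c_p\,x_{i_0}a_{i_1}\cdots a_{i_l}=\sum_{j\text{ in layer }l}a_jF_j ,
\]
where each $F_j$ combines partial features that end in layer $l-1$. Put $u_j(x)=y_j(x)/s(x)$, where $s>0$ depends only on $x$ and on the layers below $l$. The next lemma applies to both models, since it only uses that the vectors $w_j$ are independent.

\begin{lemma}[peeling]\label{lem:peel}
Let $\nu\le\mu$ be a deterministic measure and $J$ a fixed set of nodes of layer $l$. Let $|\psi|\le K$ with $K\ge1$, and let $0\le\chi\le1$. Suppose that, for $j\in J$ and $\xi\in\{\psi,\psi_+-\chi\}$,
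\[
\E\iint\big|\E_j\,\xi(u_j(x))\xi(u_j(x'))\big|\,d\nu\,d\nu\le\delta^2,
\qquad \E\int(1-\chi(u_j))\,d\nu\le\delta .
\]
Then there is a random variable $Z\ge0$ with $\E Z\le4dP^2\delta$ such that, for all $c$ simultaneously,
\[
\sum_{j\in J}\int F_j^2\,d\nu\le K^2\int f^2\,d\nu+Z\|c\|^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $R(x)$ does not depend on $w_j$ and that $|R|\le d$. Writing the square as a double integral and averaging over $w_j$ first gives
\begin{equation}\label{eq:two}
\E\Big(\int\xi(u_j)R\,d\nu\Big)^2\le d^2\delta^2 .
\end{equation}
Put $\Psi=\sum_{j\in J}\psi(u_j)F_j$. Pointwise, $K^2f^2\ge2\Psi f-K^{-2}\Psi^2$. We also have $\psi(u_j)a_j=\psi_+(u_j)$ and $K^{-2}\psi^2\le1$. Therefore
\begin{align*}
K^2f^2\ge{}&\sum_{j\in J}F_j^2+2\sum_{j\in J}\big[(\psi_+-\chi)(u_j)-(1-\chi(u_j))\big]F_j^2\\
&+\sum_{j\in J}\sum_{k\ne j}\psi(u_j)\big[2a_k-K^{-2}\I(k\in J)\psi(u_k)\big]F_jF_k .
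\end{align*}
Integrate, and expand each $F_j$ in partial features. The terms after the first sum become $\sum_{p,p'}c_pc_{p'}e_{pp'}$, where $e_{pp'}$ does not depend on $c$. A product of two partial features that end in layer $l-1$ is bounded by $d$ and does not involve layer $l$. So (\ref{eq:two}) and the second hypothesis give $\E|e_{pp'}|\le4d\delta$. Take $Z=\sum_{p,p'}|e_{pp'}|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Given the layers below $l$, the pairs $(y_j(x),y_j(x'))$ of layer $l$ are independent centered Gaussian vectors with a common law. Denote their standard deviations by $s_l(x),s_l(x')$ and their correlation by $\rho_l$.

\begin{lemma}\label{lem:overlap}
Let $L\le\log n$ with $n$ large, and suppose that $|\langle x,x'\rangle|\le dn^{-1/4}$. Except with probability $CLe^{-\alpha\sqrt n}$, the numbers $|\rho_l|$, $|\log s_l(x)|$ and $|\log s_l(x')|$ are at most $n^{-1/5}$ in every hidden layer. Here $C$ and $\alpha$ are absolute.
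\end{lemma}

\begin{proof}
We have $s_1=1$ and $|\rho_1|\le n^{-1/4}$. Put $u_j=y_j/s_l$ for the nodes of layer $l$. Then $\rho_{l+1}$ is the empirical correlation of the pairs $(\sigma(u_j(x)),\sigma(u_j(x')))$. Likewise, $s_{l+1}^2/s_l^2$ is $\kappa$ times the empirical variance of the $\sigma(u_j)$. The population variance is $1/\kappa$. By (F1) with $r=0$, the population correlation is at most $|\rho_l|$ in absolute value.

Apply Bernstein's inequality to the five empirical moments of degree one and two. Except with probability $Ce^{-\alpha\sqrt n}$, we get $|\rho_{l+1}|\le|\rho_l|+n^{-1/4}$, and $|\log(s_{l+1}/s_l)|\le n^{-1/4}$ at both inputs. Finally, $Ln^{-1/4}\le n^{-1/5}$.
\end{proof}

Take $r=\lceil100AL\rceil$, and take $\psi$ and $K$ from Lemma~\ref{lem:test}(a). We apply Lemma~\ref{lem:peel} to a whole layer, with $\nu=\mu$, $\chi=1$ and $s=s_l$. Where $s_l=0$ we set $s=1$.

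For $n\ge n_0(A)$, the conclusion of Lemma~\ref{lem:overlap} fails with probability at most
\[
n^{-25AL}+CLe^{-\alpha\sqrt n}\le n^{-r/5}
\]
over $w,x,x'$. When it holds, (F1) bounds $|\E_j\xi(u_j(x))\xi(u_j(x'))|$ by $4K^2n^{-r/5}$. Otherwise this quantity is at most $4K^2$. We may thus take $\delta=3Kn^{-r/10}$.

For $\tau=(i_{l+1},\dots,i_{L-1})$, let $f^\tau$ be the combination of partial features ending in layer $l$ whose coefficients are $c_{(\cdot,\tau)}$. Put $U_l=\sum_\tau\|f^\tau\|_2^2$. Then $U_{L-1}=\|f_c\|_2^2$ and $U_0\ge\lambda_0\|c\|^2$. Summing Lemma~\ref{lem:peel} over $\tau$ gives $U_{l-1}\le K^2U_l+Z_l\|c\|^2$. Hence
\[
\lambda_0\|c\|^2\le K^{2L}\|f_c\|_2^2+Z\|c\|^2,\qquad Z=\sum_{l=1}^{L-1}K^{2(l-1)}Z_l .
\]
The bound on the depth gives $K^{2L}=e^{10Lr}\le n^{r/20}$. Since $P\le n^{AL}$,
\[
\E Z\le12LdP^2K^{2L}n^{-r/10}\le12L\,n^{A-3AL}\le\frac{\lambda_0}{2n}.
\]
So $Z\le\lambda_0/2$ with probability at least $1-1/n$. In that case $\lambda(w)\ge\frac12\lambda_0e^{-10Lr}$, which proves the theorem. \qed

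\subsection{Proof of Theorem~\ref{thm:moment}}

We work under the hypotheses of the theorem. First we need a version of (\ref{eq:two}) for unnormalized pre-activations and unbounded functions.

\begin{lemma}\label{lem:null}
Let $\xi$ have polynomial growth and order $r$. Let $j$ be a node of layer $l$, and let $R(x)$ depend only on $x$ and on the weights of layers $1,\dots,l$ other than $w_j$. Then
\[
\E\Big(\int\xi(y_j)R\,d\mu\Big)^2\le C(\xi,r,L)\,n^{-r/5}\Big(\E\int R^4\,d\mu\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\Theta(\Sigma)=\E\xi(Y)\xi(Y')$ for $(Y,Y')\sim\mathcal N(0,\Sigma)$. This function is smooth near $I$. A derivative of order $k$ at $I$ is the integral of $\xi(z)\xi(z')\gamma(z)\gamma(z')$ against a polynomial of degree at most $2k$. For $k\le r$, each monomial has degree at most $r$ in one of the two variables, so the derivative vanishes. Thus $|\Theta(\Sigma)|\le C\|\Sigma-I\|^{r+1}$ near $I$.

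Let $\Sigma$ now be the conditional covariance of $(y_j(x),y_j(x'))$. For the sphere and the cube, $|\langle x,x'\rangle|>dn^{-1/4}$ has probability at most $2e^{-\sqrt n/2}$. By Lemma~\ref{lem:overlap}, $\|\Sigma-I\|\le Cn^{-1/5}$ except with probability $Ce^{-\alpha\sqrt n}$.

Every moment $\E|y_j(x)|^k$ is bounded independently of $n$. This follows by induction on the layer and Jensen's inequality, since $s_{l+1}^2\le\kappa h_l^{-1}\sum_iy_i^2$. The exceptional event therefore contributes at most $Ce^{-\alpha\sqrt n}$, and $\E\iint\Theta(\Sigma)^2\le Cn^{-2r/5}$. The left side of the lemma equals $\E\iint R(x)R(x')\Theta(\Sigma)$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The induction needs a class larger than the path features. A \emph{gate polynomial} is a polynomial $F$ in the input coordinates and the gates, multilinear in the gates. Let $[F]$ be the sum of the absolute values of its coefficients. We say that $F$ has \emph{type $(l,t)$} if it uses no gate above layer $l$ and has degree at most $t$ in the gates of layer $l$.

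\begin{lemma}\label{lem:bonami}
Fix $l,t,k,D$ and an even $q$. There is $C$, independent of $n$, such that with probability $1-O(n^{-2})$ every gate polynomial of type $(l,t)$ and total degree at most $k$ satisfies
\[
\|F\|_q\le C\|F\|_2+n^{-D}[F].
\]
\end{lemma}

\begin{proof}
We use induction on $l$, and for fixed $l$ on $t$, proving the claim for all $k$ and $D$ at each stage. The case $l=0$ is (F2). Type $(l,0)$ is covered by type $(l-1,k)$. Let $l,t\ge1$ and $[F]=1$. Write
\[
F=\sum_{|S|=t}a_SF_S+(\text{terms of type }(l,t-1)).
\]
Here $S$ runs over sets of nodes of layer $l$, $a_S=\prod_{j\in S}a_j$, and $F_S$ uses only lower layers. Note that $\sum_S[F_S]\le1$.

For an integer $r$ to be chosen, we use three functions.
\begin{itemize}
\item $\psi$ is given by Lemma~\ref{lem:test}(a).
\item $\xi(z)=\I(z>0)-Q(z)$, where $Q$ is the projection of $\I(z>0)$ onto the polynomials of degree at most $r$ in $L^2(\gamma)$.
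\item $\tilde\xi$ is a bounded function such that $\xi^q-\tilde\xi$ has order $r$. One may take $\tilde\xi=\zeta/\gamma$ in (\ref{eq:legendre}), with $\omega=\xi^q\gamma$ and $T=1$.
\end{itemize}
We write $\psi_S=\prod_{j\in S}\psi(y_j)$, and define $\xi_S$ and $\tilde\xi_S$ in the same way.

Call an integral $\int\varphi(y_j)R\,d\mu$ \emph{null} if $\varphi$ is one of $\psi$, $\psi_+-1$, $\xi$, $\xi^q-\tilde\xi$, and $R$ has the following form. It is a product of at most $q$ monomials of degree at most $k$ from lower layers, and of at most $qt$ factors attached to nodes $i\ne j$ of layer $l$. Each such factor is $a_i$, or $\tilde\xi(y_i)$, or one of the four functions just listed evaluated at $y_i$.

There are $O(n^b)$ null integrals, and $\E\int R^4\,d\mu\le C(r)n^b$, for an exponent $b$ that does not depend on $r$. We use Lemma~\ref{lem:null}, Markov's inequality and a union bound. For a large enough fixed $r$, with probability $1-O(n^{-2})$, all null integrals are at most $n^{-q(D+1)}$ in absolute value. We also assume that all weights of the hidden layers lie in $[-1,1]$, which fails with exponentially small probability. We write $X\lesssim Y$ for $X\le CY+Cn^{-D-1}$.

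\emph{Step 1: the leading coefficients.} Put $\Psi=\sum_{|S|=t}\psi_SF_S$ and $U=\sum_{|S|=t}\|F_S\|_2^2$. If $S'\ne S$ and $|S'|\le t$, then $S$ contains a node outside $S'$. So the terms of $\int\Psi F$ and $\int\Psi^2$ that pair $S$ with $S'$ expand into null integrals. For $S'=S$ we use
\[
\psi_Sa_S=\prod_{j\in S}\big(1+(\psi_+-1)(y_j)\big),
\]
where every term of the product other than $1$ leads to null integrals. Up to errors $O(n^{-q(D+1)})$, we get $\int\Psi F=U$ and $\int\Psi^2\le K^{2t}U$. The inequality $K^{2t}F^2\ge2\Psi F-K^{-2t}\Psi^2$ now gives
\begin{equation}\label{eq:step1}
U^{1/2}\lesssim\|F\|_2 .
\end{equation}

\emph{Step 2: the part that behaves as if the gates were independent.} Put $F'=\sum_{|S|=t}\xi_SF_S$ and $b_S=\|\xi_SF_S\|_q$. Expand $\int(F')^q$ over tuples $(S_1,\dots,S_q)$. If some node lies in exactly one of the sets, the term expands into null integrals. By H\"older's inequality, each other term is at most $b_{S_1}\cdots b_{S_q}$.

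To sum these products, let $\epsilon_j$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Their mean is $0$ and all their higher moments are at least $1$. So the sum of the products is at most the $q$-th moment of $\sum_Sb_S\prod_{j\in S}\epsilon_j$. By (F2), this moment is at most $C(\sum_Sb_S^2)^{q/2}$.

Replacing $\xi_S^q$ by the bounded function $\tilde\xi_S$ changes $b_S^q$ only by null integrals. Thus $b_S\le C\|F_S\|_q+Cn^{-D-1}[F_S]$. We apply the induction hypothesis to $F_S$, with $D+1$ in place of $D$, and then (\ref{eq:step1}). This gives
\begin{equation}\label{eq:step2}
\|F'\|_q\lesssim\Big(\sum_Sb_S^2\Big)^{1/2}\lesssim U^{1/2}\lesssim\|F\|_2 .
\end{equation}

\emph{Step 3: the remainder.} We have $\xi(y_j)=a_j-Q(y_j)$. By the path expansion, $y_j$ is a gate polynomial of degree $l$ in the lower layers, with $[y_j]\le P$. Therefore $F-F'$ is a gate polynomial of type $(l,t-1)$. Its total degree is at most some $k'$, and $[F-F']\le n^{D'}$, where $k'$ and $D'$ depend on $r$ but not on $n$.

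Since $r$ is already fixed, we may use the induction hypothesis with degree $k'$ and exponent $D+D'+1$. It gives
\[
\|F-F'\|_q\lesssim\|F-F'\|_2\le\|F\|_2+\|F'\|_q .
\]
With (\ref{eq:step2}) we obtain $\|F\|_q\lesssim\|F\|_2$, which is the claim for large $n$.
\end{proof}

On the event of Theorem~\ref{thm:gap}, we have $[f_c]\le\sqrt P\|c\|\le C\sqrt P\|f_c\|_2$. Lemma~\ref{lem:bonami} with $D=AL$ then gives $\|f_c\|_q\le C\|f_c\|_2$. By the Paley--Zygmund inequality, for $c\ne0$,
\[
\mu\big\{|f_c|\ge\tfrac12\|f_c\|_2\big\}\ge\frac9{16}\,\frac{\|f_c\|_2^4}{\|f_c\|_4^4}\ge\frac9{16C^4}.
\]
Together with the lower bound on $\|f_c\|_2$, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

Put $D_0=2M+L+3$. For a hidden path $\pi$, define the deterministic set
\[
S_\pi=\big\{x:\Pr(|y_j(x)|\le\varepsilon)\ge n^{-D_0}\text{ for all }j\in\pi\big\}.
\]
An input outside $S_\pi$ lies in $X_\pi$ with probability at most $n^{-D_0}$. Hence $\E\mu(X_\pi\setminus S_\pi)\le n^{-D_0}$. Let $\nu$ be the restriction of $\mu$ to $S_\pi$. Fix $j\in\pi$ in layer $l$ and an exponent $D$, and put $u_j=y_j/\varepsilon$. We check the hypotheses of Lemma~\ref{lem:peel} for $J=\{j\}$.

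\emph{Step 1: tails.} Fix $x\in S_\pi$. Let $E$ be the set of noise values for which $|u_j(x)|\le1$ and all $\|G^k\|_{\rm op}\le3\sqrt{Mn}$. Its probability is at least $\frac12n^{-D_0}$. Within Euclidean distance $t\le\sqrt n$ of $E$, all weight matrices have bounded operator norm, and each has moved by at most $\varepsilon t/\sqrt n$. Changing one layer at a time and using $\|x\|\le\sqrt{Mn}$, we find $|u_j(x)|\le1+Ct$ there. By (F3), there is $T=C(D)\sqrt{\log n}$ with
\[
\Pr(|u_j(x)|>T)\le n^{-D}.
\]
We may assume that $T^2\ge(D+1)\log n$.

\emph{Step 2: smoothing.} Take $k=r+1=\lceil e^{14}MT^2\rceil$, and take $\psi$ and $\chi$ from Lemma~\ref{lem:test}(b). Then $K=e^{5r}\le n^{C(D)}$. Let $\xi$ be $\psi$ or $\psi_+-\chi$, so that $\int|\xi|\le4TK$.

Fourier inversion gives $|\gamma^{(k)}|\le k^{k/2}$. Expand the density of $\mathcal N(z,1/M)$ in a Taylor polynomial of degree $r$ at $0$. This polynomial integrates to zero against $\xi$. Since $k!\ge(k/e)^k$, for every $z\in\R$ we get
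\[
\big|\E\xi(z+g/\sqrt M)\big|\le4TK\sqrt M\Big(\frac{eT\sqrt M}{\sqrt k}\Big)^k\le4T\sqrt M\,e^{-k}\le n^{-D}.
\]
Suppose that $(x,x')$ is separated in layer $l-1$. Under $\E_j$, the pair $(u_j(x),u_j(x'))$ is then Gaussian with covariance at least $I/M$. It is the sum of an $\mathcal N(0,I/M)$ vector and an independent vector. Conditioning on the latter gives
\[
|\E_j\xi(u_j(x))\xi(u_j(x'))|\le n^{-2D}.
\]
The other pairs contribute at most $4K^2\beta$. So Lemma~\ref{lem:peel} applies with $\delta=2n^{-D}$, provided that $\beta\le n^{-C(D)}$.

\emph{Step 3: peeling along $\pi$.} Put $f_{L-1}=f_c$, and let $f_{l-1}$ be the coefficient of $a_{i_l}$ in $f_l$. Then $f_0=\langle c_\pi,x\rangle$. Since $dP^2$ is polynomial in $n$, Steps 1 and 2 show that for every $D_l$ there is $C_l$ such that, if $\beta\le n^{-C_l}$,
\[
\int f_{l-1}^2\,d\nu\le n^{C_l}\int f_l^2\,d\nu+Z_l\|c\|^2,\qquad\E Z_l\le n^{-D_l}.
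\]
Choose the exponents from the first layer upwards, with $D_l=D_0+C_1+\dots+C_{l-1}$. Chaining the inequalities gives
\[
\int_{S_\pi}\langle c_\pi,x\rangle^2\,d\mu\le n^{C_1+\dots+C_{L-1}}\|f_c\|_2^2+Z_\pi\|c\|^2,
\qquad\E Z_\pi\le Ln^{-D_0}.
\]
Passing from $S_\pi$ to $X_\pi$ adds at most $d\,\mu(X_\pi\setminus S_\pi)\|c\|^2$. After summing over $\pi$, the coefficient of $\|c\|^2$ has mean at most $P(L+d)n^{-D_0}\le n^{-2M-1}$. Markov's inequality gives (\ref{eq:smooth}). The last claim follows because $n^{-2M}\le\frac12n^{-M}$. \qed

\subsection{Proof of Corollary~\ref{cor:examples}}

We apply Theorem~\ref{thm:smooth} with a larger constant in place of $M$. By (F3), $\|o^l(x)\|\le C\sqrt n$ for all $x$ and $l$, except with exponentially small probability. We also use a simple test for separation. Suppose that $\alpha n$ coordinates are at least $1/2$ in $o^l(x)$ and zero in $o^l(x')$, and that the same holds with $x$ and $x'$ exchanged. Then the Gram matrix of the two vectors is at least $(\alpha n/4)I$.

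(a) The gates do not depend on $\varepsilon$, so take $\varepsilon=1$. The inputs are separated except with probability $n^{-C}$. Given separation in layer $l-1$, the pairs $(y_j(x),y_j(x'))$ of layer $l$ are independent centered Gaussian vectors with covariance between $\alpha I$ and $CI$. Each falls in $[1,2]\times[-2,-1]$ with probability bounded below, and likewise in the reflected square. The test therefore succeeds in layer $l$ except with probability $e^{-\alpha n}$. This bounds $\beta$.

Each $y_j(x)$ is conditionally centered Gaussian with bounded variance, so $\Pr(|y_j(x)|\le1)\ge\alpha$. Thus every $X_\pi$ contains all inputs.

(b) For $\bar w$ we have $o^l(x)=\sigma(x)$ in every hidden layer. Two uniform points of the sphere pass the test, and are separated in layer $0$, except with probability $e^{-\alpha n}$. The noise moves each $o^l(x)$ by at most $C\varepsilon\sqrt n$, so separation persists for $\varepsilon\le\varepsilon_0$.

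Next, suppose that $|x_i|\le\varepsilon/L$. The pre-activation of the $i$-th node of a hidden layer is the $i$-th output of the previous layer plus a noise term. That term is conditionally centered Gaussian with standard deviation at most $C\varepsilon$. With probability bounded below, all these terms are at most $\varepsilon/L$ in absolute value. So the $i$-th node of every hidden layer is critical at $x$.

Hence $X_\pi$ contains the set on which $|x_i|\le\varepsilon/L$ for all indices $i$ occurring in $\pi$. The second moment matrix of this set is diagonal by symmetry, with entries at least $\alpha\varepsilon^{L+1}\ge\alpha n^{-M(L+1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

Let $\alpha_0$ be the constant of Theorem~\ref{thm:moment}. Each $\mathcal K$ is a cone. So the sets $\{|f_c|\ge\alpha_0\|c\|\}$ with $0\ne c\in\mathcal K$ belong to the class of sets $\{|f_c|\ge1\}$ with $c\in\mathcal K$. This class has VC dimension $O(V)$:
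\begin{itemize}
\item In (a), $f_c(x)$ is linear in $P$ parameters.
\item In (b), it has degree $L$ in $2m\le4(m-H)$ parameters.
\item In (c), the class is a union of at most $P^k$ classes of dimension $O(k)$, and Sauer's lemma applies.
\end{itemize}
Each of the former sets has measure at least $\alpha_0$. By (F4), for $B\ge CV$ each of them contains at least $\alpha_0B/2$ samples, except with probability $e^{-\alpha B}$. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{sec:sgdproof}

We begin with an observation that holds in both models. For a fixed $x$, almost surely a pre-activation of a hidden layer $l$ vanishes only if $o^{l-1}(x)=0$. Suppose that a change of the weights preserves the signs of all nonzero pre-activations at $x$. By induction on the layer, it then preserves all gates at $x$, because a layer whose gates are all closed still has output zero. In particular, the gates at $x$ are almost surely locally constant in the weights, as was used after (\ref{eq:growth}).

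Below, $\poly$ denotes a quantity bounded by $n^{C(L,M)}$.

\emph{Step 1: the coordinates.} The iterates $\theta_t$ depend on the free skeleton weights only through their signs \citep[Theorems 3.6 and 4.1]{meng}. So we may set those weights equal to their values in $w$. A basis path contains at most one non-skeleton weight. Each weight is therefore a product of at most $2L$ basis path values, free skeleton weights and their inverses.

We have $\Pr(|w_e|\le z)\le z\sqrt n/\varepsilon$ for every edge $e$. So, except with probability $1/(2n)$, all $|w_e|$ lie between $1/\poly$ and $\poly$. On a ball of radius $1/\poly$ around $\theta^*$, the weights and the path values then have first and second derivatives in $\theta$ bounded by $\poly$.

\emph{Step 2: few gates change.} Let $Y_l(x)$ be the sum of $|y_j(x)|^{-1/2}$ over the nonzero pre-activations of layer $l$. Given $o^{l-1}(x)\ne0$, the variable $y_j(x)$ is Gaussian with standard deviation $\varepsilon\|o^{l-1}(x)\|/\sqrt n$. Whatever its mean,
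\[
\E_j|y_j(x)|^{-1/2}\le\poly\cdot\|o^{l-1}(x)\|^{-1/2}.
\]
For $l\ge2$, the last factor is at most $Y_{l-1}(x)$. By induction $\E Y_l(x)\le\poly$. Except with probability $1/(2n)$, we thus have $\sum_l\int Y_l\,d\mu\le\poly$.

Put $\Delta=\theta-\theta^*$, and let $\theta$ lie in the ball of Step 1. Every pre-activation differs from its value at $\theta^*$ by at most $\poly\|\Delta\|$. By the observation and Markov's inequality, the gates of $\theta$ and $\theta^*$ agree outside a set of inputs of measure $\poly\|\Delta\|^{1/2}$.

\emph{Step 3: contraction.} Let $e(x)=N_\theta(x)-N_w(x)$, and let $g(x)$ be the gradient of $N_\theta(x)$ in $\theta$ computed by the algorithm. For some $\Lambda=\poly$, we have $\|g\|\le\Lambda$ and $|e|\le\Lambda\|\Delta\|$.

Let $c\in\R^P$ be the derivative of the path vector at $\theta^*$ in the direction $\Delta$. Its entries on the basis paths form $\Delta$, so $\|c\|\ge\|\Delta\|$. Where the gates agree, both $e$ and $\langle g,\Delta\rangle$ are within $\poly\|\Delta\|^2$ of $f_c$. Elsewhere all three are at most $\poly\|\Delta\|$ in absolute value. With $\lambda=\lambda(w)$, this gives
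\[
\int e\,\langle g,\Delta\rangle\,d\mu\ \ge\ \|f_c\|_2^2-\poly\|\Delta\|^{5/2}\ \ge\ \frac\lambda2\|\Delta\|^2
\]
for all $\|\Delta\|\le r_0$, where $r_0=1/\poly$. For $\eta\le\lambda/(2\Lambda^4)$, one step therefore satisfies
\[
\int\|\Delta-\eta eg\|^2\,d\mu\le(1-\eta\lambda+\eta^2\Lambda^4)\|\Delta\|^2\le(1-\eta\lambda/2)\|\Delta\|^2 .
\]
So the process $(1-\eta\lambda/2)^{-t}\|\theta_t-\theta^*\|^2$, stopped when $\|\theta_t-\theta^*\|$ first exceeds $r_0$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-1/n$ it never exceeds $n$ times its initial value. Take $C$ so large that $n\|\theta_0-\theta^*\|^2\le r_0^2$. On this event the process is never stopped, which proves the theorem. \qed

\end{document}
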